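# Two Rows Are Not Enough: Shared Memory in Huge-Scale Online Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) can complete huge $d\times d$ matrices because each sample touches only two rows. Its preconditioned variant ScaledSGD adds one small object that all rows share. We ask whether a shared object gives any power that two-row updates cannot imitate. It does when the entries arrive in arbitrary order, even for a rank-one ground truth with entries $\pm1$.

We prove that every deterministic two-row rule that predicts from $b$-bit rows can be made to predict the wrong sign on $\Omega(d^2/(b+\log d)^2)$ distinct entries in succession. This is tight up to logarithmic factors for $\log^4 d\lesssim b\le\sqrt d$. For real rows in $\mathbb R^r$ with inner-product predictions, the bound is $\Omega(d^2/r^2)$. In contrast, with rows and a shared register of $d^{o(1)}$ bits, an explicit deterministic rule makes only $d^{1+o(1)}$ mistakes in every order. Any such rule must rewrite its register $d^{1-o(1)}$ times. The lower bounds come from the symmetry $X\mapsto-X$ of the factorization and the Borsuk–Ulam theorem.

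## 1 Introduction

In online matrix completion, the entries of a low-rank matrix $M=ZZ^T$ are revealed one at a time. The learner maintains a factor $X$ with rows $x_1,\dots,x_d\in\mathbb R^r$. On seeing $M_{ij}$, the ScaledSGD algorithm of Zhang, Chiu and Zhang [1] sets

$$x_{i,+}=x_i-\alpha(x_i^Tx_j-M_{ij})Px_j,\qquad x_{j,+}=x_j-\alpha(x_i^Tx_j-M_{ij})Px_i,\tag{1}$$

where $P=(X^TX)^{-1}$. Plain SGD is the case $P=I$. For an incoherent ground truth, uniformly random samples and a warm start, they prove convergence after a number of samples nearly linear in $d$ and independent of the condition number.

The two algorithms use memory differently. In SGD, updates on disjoint pairs of rows commute. In ScaledSGD, every update reads and writes $P$. The authors of [1] regard this difference as minor, and suggest that parallel workers reconcile their copies of $P$ only occasionally. They also describe uniform sampling as a convenience for the analysis.

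We ask whether both features can be dropped. *Can some rule that touches only the two sampled rows learn from nearly linearly many mistakes in every order? If not, does a small shared object help?*

**Contributions.** The answers are no and yes. We study $M=zz^T$ with $z\in\{\pm1\}^d$, for which the rank, condition number and coherence all equal one. For deterministic rules with rows of $d^{o(1)}$ bits, the optimal worst-case number of mistakes is as follows.

| Shared memory | Mistakes |
|---|---|
| None | $d^{2-o(1)}$ |
| Any size, rewritten $d^{o(1)}$ times | $d^{2-o(1)}$ |
| $d^{o(1)}$ bits, rewritten freely | $d^{1+o(1)}$ |

The lower bounds allow arbitrary update maps, arbitrary initial states, unlimited computation and unlimited auxiliary memory at each item. We also determine, up to logarithmic factors, how long the rows must be to make up for the lack of shared memory. The answer is $\sqrt d$ bits.

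**Related work.** The analyses of SGD [2] and ScaledSGD [1] assume random samples, as do recent near-optimal nonconvex methods [3]. A scaled stochastic update was proposed earlier in [4]. Predicting a matrix in arbitrary order goes back to Goldman, Rivest and Schapire [5]. Hazan, Kale and Shalev-Shwartz [6] obtain near-optimal regret using matrix multiplicative weights, whose updates remain global even after sketching [7].

The lower bounds in that literature are information-theoretic. For our ground truth they cannot exceed $d-1$ mistakes, which a union–find structure achieves. Failures are also known for particular methods, such as gradient descent on structured sampling patterns [8] and Oja's algorithm [9]. We know of no earlier bound of the form $d^{1+\Omega(1)}$ that covers all two-row rules.

Our model is a population protocol [10] with item identities. The lower bound is inspired by the impossibility of asynchronous consensus [11] and its topological extensions [12]. It uses the link argument of Bestvina and Brady [13] and a connectivity bound for matching complexes that goes back to Aharoni and Haxell [14].

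Lemma 7 below is a nonlinear form of the Figiel–Lindenstrauss–Milman inequality [15]. We recall a bound of the same order for a single sign matrix in recent work of Frick, Hosseini and coauthors on the $\mathbb Z_2$-index. We claim no novelty for that lemma, and we prove the version we need.

## 2 Background: Two-row rules

A *stream* is a finite sequence of pairs $\{i,j\}\subseteq[d]$ with $i\ne j$. In a *two-row rule*, each item $i$ has a state, taken from an arbitrary set, with a fixed initial value. Part of the state is designated as the *row* $x_i$. When $\{i,j\}$ arrives, the rule does two things.

1. It outputs a prediction $\hat y$ determined by $(i,x_i)$ and $(j,x_j)$.
2. It sees $M_{ij}$ and replaces the two states by a function of $i$, $j$, these states and $M_{ij}$.

The prediction is a *mistake* if $\hat yM_{ij}\le0$, in which case its squared error is at least one. We consider two kinds of rules and give each a *width* $L$.

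- A *$b$-bit rule* has $x_i\in\{0,1\}^b$ and any prediction function. Its width is $L=b+\log_2d$.
- A *factored rule* has $x_i\in\mathbb R^r$ and $\hat y=x_i^Tx_j$. Its width is $L=r$.

Once its initial point is fixed, SGD is a factored rule. So are its variants with row-wise momentum, clipping, adaptive step-sizes or private preconditioners.

Our upper bounds all use the following device. Each *name* $\nu$ is associated with an unknown sign $\sigma_\nu$. Item $i$ *holds* $\nu$ if it stores $\nu$ and $z_i\sigma_\nu$. Initially each item holds its own index, with $\sigma_i=z_i$.

Two items that hold a common name obtain $M_{ij}$ by multiplying their stored signs. After seeing $M_{ij}$, either item can copy any name from the other. We call a sample *blind* if the rule does not answer it from a common name. Only blind samples can be mistakes.

**Theorem 1 (Folklore; see Cohen [16]).** *There is a distribution over $O(\log d)$-bit rules that makes $O(d\log d)$ mistakes in expectation on each fixed $z$ and stream.*

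To see this, rank the names at random, and let both items keep the better of their two names. Each item then holds the best name in a growing set that depends only on the stream. Its name therefore changes $O(\log d)$ times in expectation.

This argument needs the stream to be independent of the initialization. That is a real restriction, since the pairs that a recommender observes depend on its own model.

## 3 Proposed algorithms and main result

Without this independence, no choice of update equations helps.

**Theorem 2 (Main).** *There is an absolute constant $c>0$ with the following property. For every $d\ge2$ and every two-row rule of width $L$, there are $z\in\{\pm1\}^d$ and a stream of at least $cd^2/L^2$ distinct pairs on which every prediction is a mistake.*

Thus SGD with a constant search rank, started anywhere, can be made to mispredict a constant fraction of the whole matrix. For $b$-bit rules, the exponent of $L$ is optimal.

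**Theorem 3 (Matching rule).** *For $b\ge C\log^4d$, with $C$ an absolute constant, there is a deterministic two-row rule with $b$ bits of state per item that makes*
$$O\!\left(d\log d+\frac{d^2\log^6d}{b^2}\right)$$
*mistakes on every $z$ and every stream.*

Now add a *register*, which every prediction and update may read. The matrix $P$ in (1) is an example.

**Theorem 4 (Shared register).** *For $d\ge16$, there is an explicit deterministic rule that accesses only the two sampled states and a register, and makes at most $d\Lambda$ mistakes on every $z$ and every stream, where*
$$\Lambda=\exp\!\big(O(\sqrt{\log d\,\log\log d})\big).$$
*Each state and the register occupy at most $\Lambda$ bits, and each sample takes time at most $\Lambda$.*

Occasional synchronization cannot give this improvement. In the next statement, the register may have any size. It may be recomputed between samples by a procedure that inspects all the states.

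**Corollary 5 (Stale register).** *If a rule of width $L$ changes its register at most $R$ times on every stream, it can be forced to make $\Omega\big(d^2/((R+1)L^2)\big)$ mistakes. If it changes the register only after every $\tau$-th sample, where $\tau\le d^2/L^2$, it can be forced to make $\Omega(d\sqrt\tau/L)$ mistakes.*

For example, ScaledSGD with constant $r$, refreshing $P$ once every $d$ samples, can be forced to make $\Omega(d^{3/2})$ mistakes. Our bounds say nothing useful when $P$ is refreshed after every sample. By Theorem 4, no bound of the form $d^{1+\Omega(1)}$ holds for all rules with that access pattern.

## 4 Key ideas for the proof

The data do not distinguish $z$ from $-z$. To predict well from short rows, the items must in effect agree on a sign convention. We show that the order of the samples can force them to replace their convention many times.

Fix a rule and an integer $1\le k\le d/50$. Consider vectors $z\in\{-1,0,1\}^d$ with at most $k$ zeros, where a zero marks a withheld item. Write $z\le z'$ if $z'$ is obtained by filling in zeros of $z$.

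A *$z$-run* is a stream of distinct pairs in the support of $z$, labelled by $z_iz_j$, on which every prediction is a mistake. Its *history* is $H=(H_1,\dots,H_d)$, where $H_i$ lists the pairs containing $i$ in order of arrival.

A *position* is a pair $\pi=(z,H)$ in which $H$ is the history of a $z$-run. Its length $|\pi|$ is the length of that run. Positions form a finite poset $\mathcal P$ under
$$(z,H)\le(z',H')\iff z\le z'\text{ and each }H_i\text{ is a prefix of }H_i'.$$
The map $\pi\mapsto-\pi=(-z,H)$ is an involution of $\mathcal P$, and it does not change any item's state.

The *mistake graph* $\Gamma(\pi)$ consists of the pairs that extend the run to a longer $z$-run. Call $\pi$ *settled* if $\Gamma(\pi)$ has no matching of size $2k+1$. At a settled position, the rule is correct on all unseen pairs within some set of $d-5k$ items. Let $\Delta$ be the simplicial complex whose faces are the chains of settled positions.

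**Lemma 6 (Settled positions).** *There is a continuous map $\varphi:S^k\to\Delta$ with $\varphi(-\theta)=-\varphi(\theta)$.*

This is where we use the absence of shared memory. Disjoint updates commute, so the ways to leave an unsettled position form a highly connected complex. Such a position can therefore be removed without losing connectivity.

The second lemma limits the dimension of a sphere that short rows can represent.

**Lemma 7 (Dimension bound).** *Let $F\in[-1,1]^{N\times N}$ be symmetric. Let $u_1,\dots,u_J:S^k\to\mathbb R^N$ be odd continuous maps such that, for every $\theta$,*
$$\max_j\|u_j(\theta)\|_1\le1,\qquad\max_j\|Fu_j(\theta)\|_\infty\ge\tfrac13.$$
*Then $k\le256\,J\ln^2(2N)$.*

For a $b$-bit rule, we take $k\approx d/50$ and let $F$ be the table of predicted signs, so that $N=d2^b$. If all runs have length at most $T$, the settled positions split by length into $J\approx T/k$ slices. Few rows change along a chain within one slice, so each slice supplies one map $u_j$. The two lemmas then give $k\lesssim(T/k)L^2$, which is Theorem 2.

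The upper bounds use names in two ways. In Theorem 3, the items shuffle names until the birthday paradox produces a common one. In Theorem 4, the register counts the items that are unable to progress and selects a small family of names that serves many of them. Appendix A contains all the proofs.

## 5 Conclusions

A small shared object, like the preconditioner of ScaledSGD, changes what a huge-scale online algorithm can do. In arbitrary order, it reduces the optimal number of mistakes from almost quadratic to almost linear, provided that it is kept up to date.

The lower bounds apply to every class of ground truths that contains the rank-one sign matrices. The upper bounds are proved only for those matrices, and Theorem 3 uses a table obtained by the probabilistic method. Two questions remain open. One is whether Theorem 4 extends to higher rank. The other is whether Theorem 2 extends to randomized rules when the stream may depend on past predictions but not on the random seed.

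## A Proof of the theoretical results

### A.1 Preliminaries

We identify a finite poset with its complex of chains. By $(-1)$-connected we mean nonempty. We use the following standard facts [17–19].

- **(T1)** *Borsuk–Ulam theorem.* An odd continuous map $S^k\to\mathbb R^m$ with $m\le k$ has a zero.
- **(T2)** A $(k-1)$-connected complex with an involution receives an equivariant map from $S^k$.
- **(T3)** *Nerve theorem.* If a finite complex is covered by subcomplexes whose nonempty intersections are all contractible, then it is homotopy equivalent to the nerve of the cover.
- **(T4)** If $f$ is an order-preserving self-map of a poset with $f(\pi)\le\pi$ for all $\pi$, then the poset is homotopy equivalent to the image of $f$.
- **(T5)** The join of an $m$-connected complex with any complex, possibly empty, is $m$-connected.
- **(T6)** If the link of a vertex $v$ in a complex $\Sigma$ is $m$-connected, then the pair $(\Sigma,\Sigma-v)$ is $(m+1)$-connected. Hence deleting $v$ preserves $m$-connectedness, and adding $v$ preserves $(m+1)$-connectedness.
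- **(T7)** *Crofton's formula.* Let $w:S^k\to S^{m-1}$ be smooth, with $m>k$. Its $k$-dimensional area, counted with multiplicity, equals $\frac12\operatorname{vol}(S^k)\,\mathbb E\,\#\{\theta:Aw(\theta)=0\}$, where $A$ is a standard Gaussian $k\times m$ matrix.

We also need a fact about histories. The state of item $i$ before a pair in $H_i$ is the state produced by the preceding pair in $H_i$, or the initial state if there is none. By induction, the history and the labels determine all predictions and final states. In particular, the states at a position and its mistake graph are well defined.

Now suppose that $(z,H)\le(z',H')$. Take a run for $H$, and append the remaining pairs of a run for $H'$ in their original order. The result has history $H'$. Hence *every run for the smaller position extends to a run for the larger one*.

### A.2 Settled positions

Let $\operatorname{Mat}(\Gamma)$ be the complex whose faces are the matchings of a graph $\Gamma$.

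**Lemma 8 (Matching complex; see [14]).** *If $\Gamma$ has a matching of size $2n+1$, then $\operatorname{Mat}(\Gamma)$ is $(n-1)$-connected.*

*Proof.* We use induction on $n$. The case $n=0$ is clear. Start from the given matching, whose complex is a simplex, and add the other edges of $\Gamma$ one at a time. The link of a new edge is the matching complex of the current graph with that edge's endpoints removed. This graph has a matching of size $2n-1$, so the link is $(n-2)$-connected. Now apply (T6). ∎

*Proof of Lemma 6.* Apply (T4) to the map $(z,H)\mapsto(z,\emptyset)$. Its image is the reversed face poset of the $k$-skeleton of the cube $[-1,1]^d$. Hence $\mathcal P$ is $(k-1)$-connected.

Fix $\pi=(z,H)$. A *move* from $\pi$ either fills one zero of $z$ with a sign or appends one edge of $\Gamma(\pi)$. Every $\pi'=(z',H')>\pi$ lies weakly above the result of some move. This is clear if $z'\ne z$, and it follows from the extension property if $z'=z$. The cones above the results of the moves therefore cover $\mathcal P_{>\pi}$.

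Two opposite fillings of one zero have no common upper bound. Neither do two distinct edges at an item $i$, since they prescribe different next entries of $H_i$. Every set of moves without such a conflict can be carried out together, because the edges are disjoint and do not affect one another's predictions. The result is the least upper bound of those moves.

Every nonempty intersection of the cones is thus a cone. By (T3), $\mathcal P_{>\pi}$ is homotopy equivalent to the join of $\operatorname{Mat}(\Gamma(\pi))$ with the complex of consistent fillings. If $\pi$ is unsettled, this join is $(k-1)$-connected by Lemma 8 and (T5).

Now delete the unsettled positions one at a time, following a linear extension of $\mathcal P$ from the bottom. When $\pi$ is deleted, all positions above it are still present. Its link is the join of $\mathcal P_{>\pi}$ with the remaining positions below it, so the link is $(k-1)$-connected. By (T6), the final complex $\Delta$ is $(k-1)$-connected.

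Since $\Gamma(-\pi)=\Gamma(\pi)$, the involution preserves $\Delta$. The lemma follows from (T2). ∎

### A.3 Dimension bound

*Proof of Lemma 7.* Convolve each $u_j$ with a narrow, smooth, rotation-invariant probability kernel. The maps become smooth, remain odd, and still have $\ell_1$ norm at most one. We retain $\max_j\|Fu_j(\theta)\|_\infty\ge1/4$.

Set $\beta=16\ln(2N)$, and suppose that $k>J\beta^2$. We will construct odd maps of arbitrarily small area.

*An iteration.* On the index set $[N]\times\{\pm1\}$, define the symmetric matrix $G_{(a,s),(a',s')}=ss'F_{aa'}$. For $\|u\|_1\le1$, define probability vectors by
$$p_0(a,s)=\max(su_a,0)+\frac{1-\|u\|_1}{2N},\qquad p_{n+1}\propto\exp(\beta Gp_n),$$
where the exponential is taken entrywise. Since $(Gp_0)(a,s)=s(Fu)_a$, each $p_n$ with $n\ge1$ is positive and smooth in $u$. Negating $u$ exchanges the coordinates $(a,+)$ and $(a,-)$. Therefore
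$$w_n(u)=\Big(\sqrt{p_n(a,+)}-\sqrt{p_n(a,-)}\Big)_{a\in[N]}$$
is odd in $u$.

*The iterates stay away from zero.* Let $\operatorname{Ent}$ denote Shannon entropy in nats, and put
$$\Psi(p,p')=\beta p^TGp'+\operatorname{Ent}(p)+\operatorname{Ent}(p').$$
The function $\Psi$ is symmetric, and $p_{n+1}$ maximizes $\Psi(\cdot,p_n)$. Hence $\Psi(p_{n+1},p_n)$ is nondecreasing in $n$. Comparison with a point mass gives $\Psi(p_1,p_0)\ge\beta\|Fu\|_\infty$. If $\|Fu\|_\infty\ge1/4$, it follows that
$$\frac18=\frac14-\frac{2\ln(2N)}{\beta}\le p_{n+1}^TGp_n\le\sum_a|p_n(a,+)-p_n(a,-)|\le\sqrt2\,\|w_n(u)\|_2.$$
Thus the odd map $W_n(\theta)=(w_n(u_j(\theta)))_{j\le J}\in\mathbb R^{NJ}$ satisfies $\|W_n(\theta)\|_2\ge1/12$ for all $\theta$ and all $n\ge1$.

*The iteration contracts area.* Use the coordinates $\xi=\sqrt{p_n}$ and $\xi'=\sqrt{p_{n+1}}$. The derivative of one step is
$$\beta\,(I-\xi'\xi'^T)\operatorname{diag}(\xi')\,G\operatorname{diag}(\xi).$$
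Its Frobenius norm is at most $\beta$, since $\xi$ and $\xi'$ are unit vectors and the entries of $G$ lie in $[-1,1]$. For the $J$ blocks together, the squared Frobenius norm is at most $J\beta^2$. By the arithmetic–geometric mean inequality, the product of the $k$ largest singular values is at most $(J\beta^2/k)^{k/2}<1$.

The area of $S^k$ in these coordinates therefore tends to zero as $n\to\infty$. The map from these coordinates to $W_n/\|W_n\|_2$ has derivative of norm at most $12\sqrt2$. So the area of $W_n/\|W_n\|_2$ also tends to zero.

On the other hand, (T1) shows that $NJ>k$, and that $AW_n$ has at least two zeros for every $k\times NJ$ matrix $A$. By (T7), this area is at least $\operatorname{vol}(S^k)$, a contradiction. ∎

### A.4 Proof of the main result

*Proof of Theorem 2.* Let $T$ be the greatest length of a run. Filling in zeros preserves runs, so it suffices to show that $T\ge cd^2/L^2$. Disjoint pairs with suitably chosen signs give $T\ge\lfloor d/2\rfloor$.

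Put $\rho=1$ for a $b$-bit rule and $\rho=r$ for a factored rule. We may assume that $d\ge100\sqrt\rho$ and $T\le d^2/(100\rho)$, since otherwise the claim holds for small $c$. Set $k=\lfloor d/(50\sqrt\rho)\rfloor$.

*Encoding positions.* At each position, give item $i$ a unit vector $v_i$ in a normed space.

- For a $b$-bit rule, the space is $\ell_1^N$ with $N=d2^b$, and $v_i$ is the basis vector indexed by $(i,x_i)$.
- For a factored rule, the space is $\ell_2^r$, and $v_i=x_i/\|x_i\|_2$. If $x_i=0$, use a fixed unit vector.

Define $u(\pi)=\frac1d\sum_iz_iv_i$. Then $\|u(\pi)\|\le1$ and $u(-\pi)=-u(\pi)$.

Split the settled positions into slices according to $\lfloor|\pi|/k\rfloor$. There are $J\le T/k+1\le2T/k$ slices. If $\pi_0\le\pi$ lie in one slice, then at most $2k$ states differ and at most $k$ zeros have been filled. Therefore
$$\|u(\pi)-u(\pi_0)\|\le5k/d.\tag{2}$$

Let $\lambda_\pi(\theta)$ be the barycentric coordinates of the point $\varphi(\theta)$ from Lemma 6. With both sums taken over the $j$-th slice, define
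$$u_j(\theta)=\frac{\sum_\pi\lambda_\pi(\theta)u(\pi)}{\max\{1/J,\ \sum_\pi\lambda_\pi(\theta)\}}.$$
These maps are odd and continuous, and they have norm at most one.

Fix $\theta$, and choose a slice $j$ of total weight at least $1/J$. Then $u_j(\theta)$ is a convex combination of the vectors $u(\pi)$ along a chain in that slice. By (2), it lies within $5k/d$ of $u(\pi_0)$, where $\pi_0=(z,H)$ is the least element of this chain.

Remove the endpoints of a maximal matching of $\Gamma(\pi_0)$ from the support of $z$. The remaining set $S$ has $|S|\ge d-5k\ge0.9d$. At $\pi_0$, the rule is correct on every pair in $S$, except possibly the at most $T$ pairs already seen.

*The $b$-bit case.* Let $F_{(i,x),(i',x')}$ be the sign of the corresponding prediction, with value zero when $i=i'$. The number of correctly predicted ordered pairs in $S$ is at least $|S|(|S|-1)-2T\ge0.78d^2$. Hence
$$\|Fu(\pi_0)\|_\infty\ge u(\pi_0)^TFu(\pi_0)\ge0.78-0.22=0.56.$$
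It follows that $\|Fu_j(\theta)\|_\infty\ge0.56-5k/d>1/3$. Lemma 7 gives $k\le512(T/k)\ln^2(2^{b+1}d)$, which is the claim.

*The factored case.* For $i,i'\in S$, put $g_{ii'}=z_iz_{i'}v_i^Tv_{i'}$. On the diagonal and on unseen pairs, $g_{ii'}\in(0,1]$, so $g_{ii'}\ge g_{ii'}^2$. On the other pairs, $g_{ii'}\ge g_{ii'}^2-2$. The Gram matrix $(g_{ii'})$ has trace $|S|$ and rank at most $r$. Therefore
$$\Big\|\sum_{i\in S}z_iv_i\Big\|_2^2\ge\sum_{i,i'\in S}g_{ii'}^2-4T\ge\frac{|S|^2}{r}-4T\ge\frac{0.77d^2}{r}.$$
At most $4k$ items of the support lie outside $S$, so $\|u_j(\theta)\|_2\ge0.87/\sqrt r-9k/d>0$.

Thus $(u_1,\dots,u_J):S^k\to\mathbb R^{rJ}$ is odd and has no zero. By (T1), $k<rJ\le2rT/k$. This gives $T\ge cd^2/r^2$. ∎

*Proof of Corollary 5.* Form $2R+1$ disjoint groups of $n=\lfloor d/(2R+1)\rfloor$ items. If $n<2$, the trivial bound of $\lfloor d/2\rfloor$ mistakes suffices.

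Otherwise, treat the groups in turn. Freezing the register at its current value defines a two-row rule on the next group. Present the stream that Theorem 2 gives for this rule, and abandon the group if the register changes. Every presented pair is a mistake. At least $R+1$ groups are completed, which gives $(R+1)cn^2/L^2$ mistakes.

For the second claim, let $T$ be the greatest length of a stream of distinct pairs on which every prediction is a mistake. The construction above uses only such streams, so it applies with $R=\lfloor T/\tau\rfloor$. Hence $T(T/\tau+1)=\Omega(d^2/L^2)$. Since $\tau\le d^2/L^2$, this gives $T=\Omega(d\sqrt\tau/L)$. ∎

### A.5 The matching rule

*Proof of Theorem 3.* Let $K=\lceil12\ln d\rceil$ and $T=dK$, and let $C_0$ be a large absolute integer. Choose an integer $\ell$ with $C_0K^2\le\ell\le C_0K^2d$. Set $n=\lfloor\ell^2/(C_0K)\rfloor$, so that $n\ge\ell$. Divide the names $[d]$ into $\lceil d/n\rceil$ ordered blocks of size at most $n$.

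*The rule.* Each item belongs to a block and holds an *anchor*, which is a name in that block. Initially the anchor is its own index. The item also has $K$ *bags*, of ages $0,\dots,K-1$. A bag contains tokens, each carrying a name that the item holds. A new bag contains a $\operatorname{Poisson}(\ell)$ number of tokens carrying the anchor. At the start, and on entering a block, an item replaces all its bags by new ones.

States change only on blind samples. If the two items are in different blocks, the item in the later block enters the earlier one and copies the other item's anchor. If they are in the same block, they perform an *exchange*:

1. For each age, they pool their two bags of that age and send each token to one of the two bags by a fair coin.
2. All their bags age by one. Each item discards its oldest bag and creates a new bag of age zero.

Any bag with more than $2\ell$ tokens, whether new or just refilled, is emptied.

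All random choices are read from one table. Bag sizes are indexed by the item and the serial number of the bag since the item entered its block. A token is identified by these two numbers and its index in its original bag. Coins are indexed by the token and the age. We show that, for some table, no block ever sees $T$ exchanges.

*Reduction to a fixed scenario.* A *scenario* consists of a sequence of $T$ pairs and an anchor for every item, all from one block. There are at most $d^{3T}$ scenarios. Perform the $T$ exchanges of a scenario unconditionally, starting from new bags. Call the scenario *bad* if no two pooled bags ever share a name. The first $T$ exchanges in a block of a real execution would form a bad scenario.

Fix a scenario. It involves at most $dK+2T=3T$ bags, and each bag is pooled at most once at each age. We can therefore reorder the computation into $K$ stages. Stage $m$ first empties the overfull bags, and then performs the $T$ disjoint poolings of age $m$. The other bags sit out that stage.

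*The process without emptying.* By Poisson thinning, the numbers of tokens with name $a$ in bag $v$ at the start of a stage are independent over all $(v,a)$. They are Poisson with means $\ell p_v(a)$, where each $p_v$ is a deterministic probability vector.

Pooling $v$ and $v'$ replaces both vectors by their average. By Pinsker's inequality, this raises $\sum_v\operatorname{Ent}(p_v)$ by at least $\frac14\|p_v-p_{v'}\|_1^2$. The total rise is at most $3T\ln d$. Hence some stage $m_*$ has $\sum\|p_v-p_{v'}\|_1^2\le T$, where the sum is over its poolings. By Cauchy–Schwarz, this stage satisfies
$$\sum_{\{v,v'\}}\sum_a\min\{p_v(a),p_{v'}(a)\}\ge T/2.\tag{3}$$

*The effect of emptying.* Let $E$ be the set of pairs (bag, stage) at which an emptying occurs. Emptying only removes tokens. So if $|E|>T/4$, the process without emptying has more than $T/(4K)$ overfull bags at some stage. Since $\Pr(\operatorname{Poisson}(\ell)>2\ell)\le e^{-\ell/3}$, this has probability at most $K2^{3T}e^{-\ell T/(12K)}$.

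Now fix a set $E_0$ of at most $T/4$ such pairs. There are at most $2^{3TK}$ choices. Consider the process that empties bags exactly at $E_0$. It agrees with the true process on the event $E=E_0$. Its counts at each stage are again independent Poisson variables. Each emptying removes total mass at most one from the vectors $p_v$, so (3) holds for this process with $T/4$ in place of $T/2$.

Take two independent Poisson variables with means at least $x$. The probability that at least one of them vanishes is at most $e^{-\psi(x)}$, where
$$\psi(x)=-\ln\big(1-(1-e^{-x})^2\big)=x-\ln(2-e^{-x}).$$
The function $\psi$ is convex and increasing, and $\psi(x)\ge x^2/4$ on $[0,1]$. Apply Jensen's inequality to the $Tn$ terms of (3), padding with zeros if the block has fewer than $n$ names. The probability that stage $m_*$ has no shared name is at most
$$\exp\!\big(-Tn\,\psi(\ell/(4n))\big)\le\exp\!\big(-T\ell^2/(64n)\big)\le e^{-C_0KT/64}.$$

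The probability that some scenario is bad is therefore at most
$$d^{3T}\Big(K2^{3T}e^{-C_0KT/12}+2^{3TK}e^{-C_0KT/64}\Big).$$
This is less than one for large $C_0$. Fix a table with no bad scenario.

Each block now accounts for at most $d$ arrivals of items and $T$ exchanges. So there are at most $\lceil d/n\rceil(d+T)$ blind samples. Serial numbers are at most $T+K$, so a state occupies $O(\ell\log^2d)$ bits. Take $\ell$ of order $b/\log^2d$, capped at $C_0K^2d$. Either $n=\Omega(b^2/\log^5d)$ or there is a single block, and the bound follows. ∎

### A.6 The rule with a shared register

*Proof of Theorem 4.* Let $h=\lceil\sqrt{\log d/\log\log d}\,\rceil$ and $B=\lceil d^{1/h}\rceil$. Choose a prime $q\in[2hB^2,4hB^2]$.

Read the base-$q$ digits of a name $0\le\nu<B^h$ as the coefficients of a polynomial $f_\nu$ over $\mathbb F_q$. It has degree less than $h$ and constant term $\nu\bmod q$. For $(x,y)\in\mathbb F_q^2$, the *class* $(x,y)$ consists of the names with $f_\nu(x)=y$. We use two properties.

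- **(P1)** Within a class, $\nu$ is determined by $\lfloor\nu/q\rfloor$.
- **(P2)** Every set of $q$ names meets at least $q^2/h$ classes.

Property (P1) holds because the class and the other coefficients determine the constant term. For (P2), let $n_{xy}$ count the names of the set that lie in class $(x,y)$. Distinct polynomials agree at fewer than $h$ points, so $\sum n_{xy}=q^2$ and $\sum n_{xy}^2\le hq^2$. Now apply Cauchy–Schwarz.

*The procedure.* We define $\mathcal A(a,s)$ for $0\le a,s\le h$. It serves at most $B^a$ members. Members may enroll at any time, each holding one name smaller than $B^s$. The procedure receives pairs of its members. If $a=0$, there are no pairs. If $s=0$, all members share a name.

Otherwise, each member collects up to $q$ names, and is *full* once it has $q$. The procedure has two children: an *upper level* $\mathcal A(a,s-1)$ and a *waiting room* $\mathcal A(a-1,s)$. Members keep separate data for each procedure. The register stores a list of *chosen* classes, the size of the room, and one counter per class. Call a name *chosen* if it lies in a chosen class.

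On receiving a pair, the procedure applies the first case that fits, breaking ties in a fixed way.

1. **The two members share a name.** Predict from it.
2. **One member is not full.** The sample is blind. That member copies a name from the other.
3. **One member is not in the upper level, and either member holds a chosen name $\nu$.** The sample is blind. The member outside the upper level copies $\nu$ if necessary, in place of one of its own names. It then enrolls in the upper level with the name $(e,\lfloor\nu/q\rfloor)$, where $e$ is the index in the list of a chosen class containing $\nu$. It keeps the stored sign of $\nu$.
4. **Both members are in the upper level.** Pass the pair to the upper level.
5. **One member is not in the current room.** The sample is blind. That member enrolls in the room with one of its names, and increments the counter of every class that its names meet. If the room now has $B^{a-1}$ members, append a class with the largest counter to the list, reset the counters, and start an empty room.
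6. **Both members are in the room.** Pass the pair to the room.

*Correctness.* A full member that holds a chosen name continues to hold one, and every member of the upper level holds one. In cases 5 and 6, therefore, neither member holds a chosen name.

By (P2), the class chosen when a room fills meets the names of at least $B^{a-1}/h$ members of that room. These members never enter another room of this procedure. Hence at most $hB$ classes are ever chosen, and at most $hB+1\le2hB$ rooms are started.

If any member is full, then $B^s\ge q$. The number of possible names in the upper level is then at most $hB\lceil B^s/q\rceil\le B^{s-1}$, so they can be encoded as integers in the required range. By (P1), each such name determines $\nu$, so its associated sign is well defined. Both children thus receive valid inputs.

*Mistakes.* Let $B^am(a,s)$ be the largest possible number of blind samples in $\mathcal A(a,s)$, including its descendants. Cases 2 and 3 occur at most $q+1$ times per member. Case 5 occurs at most $2hB^a$ times. Therefore
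$$m(a,s)\le(q+1+2h)+m(a,s-1)+2h\,m(a-1,s),$$
with $m=0$ when $a=0$ or $s=0$. Since $q+1+2h\le2q$, induction gives $m(a,s)\le2q(4h)^{a+s}$.

Run $\mathcal A(h,h)$ with the items numbered from zero and each item enrolled under its own index. Since $B^h\le2^hd$, the number of mistakes is at most $2^{h+1}q(4h)^{2h}d\le d\Lambda$.

*Resources.* At most $2^{2h+1}$ procedures are active at once. Each uses $O(q^2\log d)$ register bits and $O(q\log d)$ bits per item.

Every newly started procedure takes a serial number from a counter in the register, and items tag their data with this number. Restarts occur only on blind samples, so $O(\log d)$ bits suffice for the counter. Outdated data are recognized and discarded when an item is next sampled, so restarting a room touches only the register.

All space and time costs are polynomial in $2^h$, $q$ and $\log d$, and hence are at most $\Lambda$. ∎
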